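# Optimal scale two-sample testing with unknown locations and arbitrarily missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a difference in scale can be detected between two samples when their locations and common shape are unknown and entries may be missing by any mechanism. We construct a test that controls the Type I error in finite samples for every distribution on $\mathbb R^d$, including distributions with ties. For every distribution with finite Fisher information and every vanishing proportion of missing entries, its detection threshold equals, up to a factor $1+o(1)$, that of the best valid test designed for the true distribution. The threshold is given by a variational formula. With complete data, the test is exact and fully efficient although the locations are unknown. We also identify the largest fixed proportion of missing data that any valid test can tolerate, and show that the same test reaches it. For univariate log-concave data, a closed-form test based on shortest intervals reaches it as well.

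## 1 Introduction

A comparison of variability is easily distorted by missing values, since the most extreme observations are often the ones that go unrecorded. Zeng, Adams and Bodenham (2025) address this without modelling the missingness. They derive tight bounds on the Ansari–Bradley statistic over all imputations, and reject only if every imputation is significant. The Type I error is then controlled under every missingness mechanism.

Their work leaves three problems open. First, the Ansari–Bradley test is a scale test only when the two locations agree. Their location-scale procedure detects that location *or* scale differs, but not that scale does. Second, the data must be univariate and distinct, and they ask for extensions to ties and to multivariate data. Third, their simulations show power falling quickly once about 10% of the data are missing, and there is no benchmark showing how much of this loss is unavoidable.

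The first problem is difficult even with complete data. Moses (1963) showed that rank tests cannot serve as tests of dispersion when the locations are unrestricted. His exact alternative, based on small subgroups, loses efficiency. Tests that first subtract estimated locations (Fligner and Killeen, 1976) are in general only approximately valid.

This paper treats the three problems together. Suppose the samples have sizes $n$ and $m$, and at most $k_1$ and $k_2$ entries are missing. We show that the smallest log-ratio of scales detectable at level $\alpha$ with power $1-\beta$ is asymptotically

$$
\delta^*=\inf_{\phi}\ \frac{(z_\alpha+z_\beta)\sqrt{1/n+1/m}\;\sigma_F(\phi)+(k_1/n+k_2/m)\,[\phi]}{E\{X\cdot\nabla\phi(X)\}} .
$$

The infimum is over scores $\phi$ with $E\nabla\phi(X)=0$ and positive denominator. Here $\sigma_F(\phi)$ is the standard deviation of $\phi(X)$, and $[\phi]$ is the largest change in $\phi$ caused by altering one entry. No valid test does better, even if it is designed for the true distribution $F$. A test that uses no knowledge of $F$, and is valid for all distributions at all sample sizes, attains $\delta^*$.

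The result covers every sequence of missing counts of smaller order than the sample size. A second theorem gives the exact threshold when a fixed proportion is missing, and a third gives a closed-form univariate test.

## 2 Background

### 2.1 The scale testing problem

Let $X_1,\dots,X_n,Z_1,\dots,Z_m$ be independent with distribution $F$ on $\mathbb R^d$, and let the second sample be
$$Y_j=a+e^{\delta}Z_j .$$
Write $F_{a,\delta}$ for its distribution. We test $H_0:\delta\le0$ against $\delta>0$, with $F$ and $a\in\mathbb R^d$ unknown.

Put $N=n+m$ and $s=(1/n+1/m)^{1/2}$. Limits are taken as $N\to\infty$, with $d$ and $F$ fixed and $n/m$ bounded away from $0$ and $\infty$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $z_\alpha=\Phi^{-1}(1-\alpha)$ and $z=z_\alpha+z_\beta>0$.

### 2.2 Missingness mechanisms

The $d$ coordinates are partitioned into $D$ blocks, and each block of each observation is either recorded or missing. Thus $D=d$ allows individual entries to be missing, while $D=1$ allows only whole observations to be missing. Let $h(x,y)$ be the number of blocks in which $x$ and $y$ differ.

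A *mechanism* is any randomized rule that sees both complete samples and chooses which blocks to hide. A test is *valid* if it rejects with probability at most $\alpha$ for every $F$, every $a$, every $\delta\le0$ and every mechanism.

Power is measured against a *budget* $(k_1,k_2)$, which may depend on $N$. Put
$$\epsilon=k_1/n+k_2/m,\qquad \omega=zs+\epsilon,\qquad \lambda=\epsilon/\omega .$$
For samples from $F$ and $G$, the *guaranteed power* $\Pi(\psi;F,G)$ of a test $\psi$ is the infimum of its rejection probability over mechanisms that hide at most $k_1$ blocks in the first sample and $k_2$ in the second.

### 2.3 Scores

Let $\mathcal G$ be the space of continuous functions on the compact cube $[-\infty,\infty]^d$. For $\phi\in\mathcal G$, let $\sigma_F(\phi)$ be its standard deviation under $F$, and let
$$[\phi]=\sup\{|\phi(x)-\phi(y)|:h(x,y)=1\}.$$
Then $|\phi(x)-\phi(y)|\le[\phi]\,h(x,y)$ and $\sigma_F(\phi)\le D[\phi]$. Let $W(F,G)$ be the minimum of $E\,h(X,Y)$ over couplings of $F$ and $G$. For $D=1$ this is the total variation distance.

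We call $F$ *regular* if it has a density $f$ such that $\sqrt f$ is weakly differentiable and $\int(1+|x|^2)|\nabla\sqrt f|^2<\infty$. The location and scale scores are $\ell=-\nabla f/f$ and $\ell_0=x\cdot\ell-d$. They belong to the space $L^2_0(F)$ of centred square-integrable functions. Since $\sqrt f$ is in the domain of the generators of translations and dilations on $L^2$,

$$
\big\|\sqrt{f_{u,\delta}}-\sqrt f-\tfrac12(\delta\ell_0+u\cdot\ell)\sqrt f\big\|_{L^2}=o(|u|+|\delta|). \tag{1}
$$

Consequently $\|f_{u,\delta}-f-(\delta\ell_0+u\cdot\ell)f\|_{L^1}=o(|u|+|\delta|)$.

Write $\langle\phi,w\rangle=\int\phi w\,dF$, and let $t(x)=1/(1+e^{-x})$. If $\phi$ is a polynomial in $t(x_1),\dots,t(x_d)$, then differentiating $E\phi(u+e^\delta X)$ gives

$$
\langle\phi,\ell\rangle=E\nabla\phi(X),\qquad \langle\phi,\ell_0\rangle=E\{X\cdot\nabla\phi(X)\}. \tag{2}
$$

### 2.4 Related work

Rejecting only when all imputations are significant is the approach of Zeng, Adams and Bodenham (2024a, 2024b, 2025). Maximizing a $p$-value over a nuisance parameter, after a preliminary test of small level, is the device of Berger and Boos (1994).

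Stein (1956) observed that an unknown shape costs no information in the two-sample location-scale model, and Bickel (1982) developed the corresponding theory of adaptive estimation. Balancing the standard deviation of a score against its oscillation goes back to Huber (1965) and Rieder (1978, 1981, 1994). For $D=1$ and counts of order $\sqrt N$, our formula has the form that their theory gives for total variation neighbourhoods of a specified model.

For a fixed missing proportion and no location nuisance, the condition for two incomplete distributions to be compatible appears in Manski (2003) and Kitagawa (2008). Liu et al. (2021) use transport with Hamming cost for mean estimation under entrywise corruption. Recent work studies robust tests between two specified distributions (Vallinayagam, Pensia and Jog, 2026) and adaptive confidence intervals with missing data (Ma et al., 2026).

What is new here is the optimal constant for scale testing with unknown shape, unknown locations and missing entries, over the whole range of missing counts, and its attainment by a test that is valid in finite samples for all distributions.

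## 3 Main Results

### 3.1 Determining significance over all imputations and alignments

Let $J=\lceil\log N\rceil+1$, $M=(J+1)^d$ and $\Lambda=N^{1/20}$. For $j\in\{0,\dots,J\}^d$ and an array $c\in\mathbb R^M$, define
$$B_j(x)=\prod_{i=1}^d\binom J{j_i}t(x_i)^{j_i}\{1-t(x_i)\}^{J-j_i},\qquad \phi_c=\sum_jc_jB_j .$$
Let $[c]$ be the maximum of $|c_j-c_{j'}|$ over indices $j,j'$ that differ in one block.

For a distribution $H$, let $c_H$ maximize

$$
\Psi_H(c)=\int x\cdot\nabla\phi_c\,dH-\Lambda\Big|\int\nabla\phi_c\,dH\Big|-\tfrac12\big\{(1-\lambda)\sigma_H(\phi_c)+\lambda[c]\big\}^2-\frac{|c|^2}{\Lambda}
$$

over $c\in[-J,J]^M$. The function $\Psi_H$ is strongly concave, so the maximizer is unique.

**Definition 3.1.** For complete samples $x,y$ with pooled empirical distribution $H$, put
$$T_c=\frac1m\sum_j\phi_c(y_j)-\frac1n\sum_i\phi_c(x_i),\qquad S=\sup_{[c]\le1}T_c .$$
Let $p_1$ and $p_2$ be the upper-tail permutation $p$-values of $T_{c_H}$ and $S$. The pair $(x,y)$ is *significant* if $p_1\le\alpha(1-1/J)$ or $p_2\le\alpha/J$.

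An *alignment* is a map $y\mapsto by+a'$ with $b\ge1$ and $a'\in\mathbb R^d$, applied to the second sample. The test $\psi^*$ rejects if the data are significant for every imputation and every alignment.

The acceptance region is a projection of a Borel set, so it is universally measurable.

**Proposition 3.2.** *The test $\psi^*$ is valid for all $n$ and $m$, however many blocks are missing.*

*Proof.* Under $H_0$, one imputation is the true data and one alignment carries $Y$ to $Z$. Rejection therefore implies that $(X,Z)$ is significant. These $N$ observations are exchangeable, and $c_H$ does not depend on their labels. Hence both permutation $p$-values are valid, and their two levels sum to $\alpha$. ∎

### 3.2 The detection threshold

For regular $F$, define

$$
\delta^*=\inf\left\{\frac{zs\,\sigma_F(\phi)+\epsilon[\phi]}{\langle\phi,\ell_0\rangle}:\ \phi\in\mathcal G,\ \langle\phi,\ell\rangle=0,\ \langle\phi,\ell_0\rangle>0\right\}. \tag{3}
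$$

The following theorem is our main result.

**Theorem 3.3.** *Let $F$ be regular, let the budgets satisfy $\epsilon\to0$, and let $a_N$ be arbitrary.*

*(a) If $\theta>1$ and $\delta_N\ge\theta\delta^*$, then*
$$\liminf\Pi(\psi^*;F,F_{a_N,\delta_N})\ge\Phi(\theta z-z_\alpha)>1-\beta .$$

*(b) If $\theta<1$ and $0<\delta_N\le\theta\delta^*$, then every sequence of valid tests $\psi$ satisfies*
$$\limsup\Pi(\psi;F,F_{a_N,\delta_N})\le\Phi(\theta z-z_\alpha)<1-\beta .$$
*The tests in (b) may depend on $F$, $a_N$, $\delta_N$ and the budget.*

*Proof.* See Sections D and B of the Supplementary Material. ∎

Let $I_F=\min_v\|\ell_0+v\cdot\ell\|_{L^2(F)}^2$. This is the efficient information for scale in the parametric model where $F$ is known up to location and scale.

**Corollary 3.4.** *Let $F$ be regular, $k_1=k_2=0$ and $\delta_N/s\to\kappa\in(0,\infty)$. The power of $\psi^*$ converges to $\Phi(\kappa\sqrt{I_F}-z_\alpha)$, and no valid test has greater limiting power.*

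*Proof.* Here $\psi^*$ does not depend on $\beta$, and $\delta^*=zs/\sqrt{I_F}$ by Lemma A.2. Apply Theorem 3.3 with $z$ slightly below and slightly above $\kappa\sqrt{I_F}$. ∎

In particular, $\psi^*$ has the local power of the $F$-test for univariate normal data.

**Remark 1.** Let $\underline\delta$ be the supremum of those $\delta_0$ for which $\psi^*$ rejects on $(X,e^{-\delta_0}Y)$. These $\delta_0$ form a half-line, so $\underline\delta$ is a lower confidence bound for $\delta$ with coverage at least $1-\alpha$ under every mechanism. Within the budget, Theorem 3.3(a) gives $\underline\delta\ge\delta-\theta\delta^*$ with limiting probability greater than $1-\beta$, for each $\theta>1$.

**Remark 2.** Let $F$ be standard normal, with density $\varphi$ in each coordinate. Without missing data, $\delta^*=zs/\sqrt{2d}$. If $s\ll\epsilon$ and $D=d$, then
$$\delta^*\sim\frac{\epsilon/d}{2\varphi(1)} .$$
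To see this, replace $\phi$ by $\sum_iE(\phi\mid X_i)$. This preserves the inner products in (3) and increases neither $\sigma_F$ nor $[\cdot]$. For additive scores with $[\phi]\le1$, the supremum of $\langle\phi,\ell_0\rangle$ is $\frac d2E|X_1^2-1|=2d\varphi(1)$. Even scores approach this value and are orthogonal to $\ell$.

For $D=1$ the corresponding constant is $\frac12E|\chi^2_d-d|$, which grows like $\sqrt{d/\pi}$. Treating an observation with one missing entry as wholly missing therefore costs a factor of order $\sqrt d$.

For $d=1$, the Ansari–Bradley score $|2\Phi(x)-1|$ has $\langle\phi,\ell_0\rangle=1/\pi$. Its ratio in (3) exceeds the infimum by a factor of about $1.28$ when $\epsilon=0$, and about $1.52$ when $s\ll\epsilon$.

### 3.3 A fixed proportion of missing data

Define
$$\Delta_F(\delta)=\inf\{W(F,F_{u,\delta'}):u\in\mathbb R^d,\ \delta'\ge\delta\}.$$

**Theorem 3.5.** *Let $F$ have a density, fix $a$ and $\delta>0$, and suppose $\epsilon\to\epsilon_0>0$.*

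*(a) If $\epsilon_0<\Delta_F(\delta)$, then $\Pi(\psi^*;F,F_{a,\delta})\to1$.*

*(b) If $\epsilon_0>\Delta_F(\delta)$, then $\limsup\Pi(\psi;F,F_{a,\delta})\le\alpha$ for every sequence of valid tests.*

*Proof.* See Sections C and B of the Supplementary Material. ∎

## 4 A closed-form test for univariate data

Let $d=1$. Let $Q_X(l)$ be the largest number of observed $X_i$ in a closed interval of length $l$, divided by $n$. Define $Q_Y(l)$ likewise, dividing by $m$. If $k_Y$ values of $Y$ are missing, put
$$V=\sup_{l\ge0}\{Q_X(l)-Q_Y(l)\}-k_Y/m .$$
Only the shortest lengths covering $1,2,\dots$ observed $X_i$ need to be examined, so $V$ is computed in $O(N^2)$ time. Shortest intervals are a classical measure of spread (Grübel, 1988).

The test rejects if $V>v_\alpha$. Here $v_\alpha$ is the $(1-\alpha)$-quantile of Kuiper's statistic for uniform samples of sizes $n$ and $m$, that is, of the largest difference between the two empirical measures on an interval. Let $Q_F(l)=\sup_xF([x,x+l])$.

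**Theorem 4.1.** *(a) This test is valid. More generally, it has level $\alpha$ under every mechanism whenever $Y_j=\tau(Z_j)$ for a 1-Lipschitz map $\tau$.*

*(b) If $F$ has a log-concave density and $\delta>0$, then*
$$\Delta_F(\delta)=\sup_l\{Q_F(l)-Q_F(e^{-\delta}l)\}.$$
*The guaranteed power is at least $1-\beta$ whenever*
$$\Delta_F(\delta)>\epsilon+\big\{\sqrt{2\log(4/\alpha)}+\sqrt{2\log(4/\beta)}\big\}(n^{-1/2}+m^{-1/2}).$$

*Proof.* See Section E of the Supplementary Material. ∎

The larger null hypothesis in (a) includes the spread ordering of Bickel and Lehmann (1979), so validity does not require a location-scale model.

Zeng, Adams and Bodenham (2025) simulate normal samples with scale ratio $3$. In that case $\Delta_F(\log3)\approx0.484$. In large samples the test therefore tolerates the loss of 24% of each sample, whatever the locations and the mechanism. No valid test tolerates 25%.

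## 5 Conclusion

We have found the detection threshold for scale with unknown locations and arbitrarily missing data, and a test that attains it while controlling the Type I error in finite samples. The test allows ties, multivariate observations and individually missing entries.

The results have limits. The optimality in Theorem 3.3 is asymptotic, with $F$ and $d$ fixed. The score is tuned to a budget and a target power chosen in advance, although validity does not depend on the budget being respected. Finally, we give no efficient algorithm for the search over imputations and alignments in $\psi^*$. The test of Section 4 is fast, but it is shown to reach only the threshold of Theorem 3.5, for log-concave $F$.

## Supplementary Material

### A Duality

**Lemma A.1.** *For probability measures on $[-\infty,\infty]^d$,*
$$W(F,G)=\sup\Big\{\int\phi\,d(G-F):\phi\in\mathcal G,\ [\phi]\le1\Big\}.$$

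*Proof.* The inequality $\ge$ is immediate. For the converse, consider the continuous metrics
$$h_r(x,y)=\sum_{\text{blocks }B}\min\{1,r|t(x_B)-t(y_B)|\},$$
with $t$ applied coordinatewise. They increase to $h$ as $r\to\infty$.

By Kantorovich–Rubinstein duality (Villani, 2003, Theorem 1.14), the optimal cost for $h_r$ is the supremum of $\int\phi\,d(G-F)$ over functions that are 1-Lipschitz for $h_r$. These belong to $\mathcal G$ and have $[\phi]\le1$. Take a weak limit of optimal couplings as $r\to\infty$. Its cost for each fixed $h_{r'}$ is at most the limit of the optimal costs. Monotone convergence in $r'$ completes the proof. ∎

For $w\in L^2_0(F)$, put $\|w\|_*=\sup_{[\phi]\le1}\langle\phi,w\rangle$, so that $\|w\|_*\le D\|w\|_2$. For $\lambda\in[0,1]$, define
$$\Gamma(\lambda)=\sup\{\langle\phi,\ell_0\rangle:\phi\in\mathcal G,\ \langle\phi,\ell\rangle=0,\ (1-\lambda)\sigma_F(\phi)+\lambda[\phi]\le1\}.$$
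Then $\delta^*=\omega/\Gamma(\lambda)$.

**Lemma A.2.** *Let $F$ be regular.*

*(a) For each $\lambda\in[0,1]$ there are $v\in\mathbb R^d$ and $r,w\in L_0^2(F)$ such that*
$$\ell_0+v\cdot\ell=r+w,\qquad\|r\|_2\le(1-\lambda)\Gamma(\lambda),\qquad\|w\|_*\le\lambda\Gamma(\lambda).$$
*In particular, $\Gamma(0)=\sqrt{I_F}$ and $\Gamma(1)=\min_v\|\ell_0+v\cdot\ell\|_*$.*

*(b) The map $(\delta,u)\mapsto\|\delta\ell_0+u\cdot\ell\|_*$ is a norm on $\mathbb R^{d+1}$, and $\Gamma$ is positive and continuous on $[0,1]$.*

*Proof.* (a) The constraint implies $\sigma_F(\phi)\le D$, so $\Gamma=\Gamma(\lambda)$ is finite. Let $\mathcal G_0=\{\phi\in\mathcal G:\langle\phi,\ell\rangle=0\}$. On the diagonal of $\mathcal G_0\times\mathcal G_0$, the functional $(\phi,\phi)\mapsto\langle\phi,\ell_0\rangle$ is dominated by the seminorm
$$(\phi,\phi')\mapsto\Gamma\{(1-\lambda)\sigma_F(\phi)+\lambda[\phi']\}.$$
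The Hahn–Banach theorem gives linear functionals $L_1,L_2$ on $\mathcal G$ with $|L_1|\le(1-\lambda)\Gamma\sigma_F$ and $|L_2|\le\lambda\Gamma[\cdot]$, whose sum equals $\langle\cdot,\ell_0\rangle$ on $\mathcal G_0$.

Hence $L_1+L_2=\langle\cdot,\ell_0+v\cdot\ell\rangle$ on $\mathcal G$ for some $v$. Represent $L_1$ as $\langle\cdot,r\rangle$, and put $w=\ell_0+v\cdot\ell-r$.

If $\lambda=1$ then $r=0$. If $\lambda=0$ then $w=0$, because $\mathcal G$ is dense in $L^2(F)$. This bounds the two minima above by $\Gamma(1)$ and $\Gamma(0)$. The reverse inequalities follow from the definition of $\Gamma$.

(b) Let $(\delta,u)\ne0$. If $\delta=0$, take $\phi=\sum_iu_it(x_i)$. Otherwise take $\phi=\{t(x_1)-t(-u_1/\delta)\}^2$. In both cases (2) gives $\langle\phi,\delta\ell_0+u\cdot\ell\rangle\ne0$, so the map is a norm.

It follows that $\Gamma(\lambda)\ge\Gamma(1)/D>0$. Finally, $1/\Gamma$ is an infimum of affine functions of $\lambda$. It is therefore concave and upper semicontinuous on $[0,1]$, hence continuous. ∎

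### B Limits on the power of valid tests

Passing to a subsequence, assume $k_1/(n\epsilon)\to\rho\in[0,1]$ whenever $\epsilon>0$.

An alignment acts coordinatewise, so it commutes with hiding blocks. A valid test, regarded as a function of aligned data, has level $\alpha$ when the two aligned samples share a distribution. We may thus align the second sample as we wish and use only this property.

**Lemma B.1.** *Suppose $N\epsilon\to\infty$ and, for a fixed $\theta'<1$,*
$$W(F,\tilde F)\le\theta'\rho\epsilon,\qquad W(G,\tilde G)\le\theta'(1-\rho)\epsilon .$$
*For any $H$, the guaranteed power $\Pi(\psi;F,G)$ of a valid test is at most $o(1)$ plus the power of the level-$\alpha$ Neyman–Pearson test of $H^N$ against $\tilde F^n\otimes\tilde G^m$. All these distributions may depend on $N$.*

*Proof.* Couple each observation optimally with one from $\tilde F$ or $\tilde G$, independently across observations. Hide the blocks where they differ if this respects the budget, and otherwise hide nothing.

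The number of differing blocks in the first sample is a sum of independent variables in $[0,D]$, with mean at most $\theta'\rho n\epsilon$. It is zero if $\rho=0$. Otherwise $k_1\sim\rho n\epsilon\to\infty$, and Chebyshev's inequality shows that it is at most $k_1$ with probability tending to one. The second sample is treated in the same way.

Conditioning the pattern on the original samples gives a mechanism within the budget. Conditioning it on the coupled samples gives a second mechanism. The two observed data sets agree with probability tending to one. The second mechanism followed by $\psi$ is a randomized complete-data test with level $\alpha$ under $H^N$, so the Neyman–Pearson lemma applies. ∎

Take $\tilde F=\tilde G=H=(1-\rho)F+\rho G$ and use Lemma A.1. For fixed $\theta'<1$, this gives

$$
N\epsilon\to\infty,\quad W(F,G)\le\theta'\epsilon\quad\Longrightarrow\quad\Pi(\psi;F,G)\le\alpha+o(1). \tag{4}
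$$

*Proof of Theorem 3.5(b).* Choose $u$ and $\delta'\ge\delta$ with $W(F,F_{u,\delta'})<\epsilon_0$. Align the second sample to have distribution $F_{u,\delta'}$, and apply (4). ∎

*Proof of Theorem 3.3(b).* Write $\delta=\delta_N$, and pass to a subsequence on which $\lambda\to\lambda_0$. Take $v,r,w$ from Lemma A.2 at $\lambda_0$. Translate the second sample to have distribution $G=F_{\delta v,\delta}$.

Suppose first that $\lambda_0=1$. Then $N\epsilon\to\infty$. By (1) and Lemma A.1,
$$W(F,G)\le\delta\Gamma(1)+o(\delta)\le(\theta+o(1))\epsilon .$$
Now (4) bounds the limiting power by $\alpha$, which is less than $\Phi(\theta z-z_\alpha)$.

Suppose next that $\lambda_0<1$. Then $\delta=O(s)$, and we may assume that $\delta/s$ converges. Also
$$\delta\|r\|_2\le(\theta+o(1))zs,\qquad\delta\|w\|_*\le(\theta+o(1))\epsilon .$$
Fix $\eta>0$. Choose bounded centred functions $r',w'$ within $\eta$ of $r,w$ in $L^2(F)$, with $w'=0$ if $\lambda_0=0$. Put $G'=\{1+\delta(r'+w')\}F$.

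By (1), the square roots of the densities of $G$ and $G'$ are within $\delta\eta+o(\delta)$ in $L^2$. So $G^m$ and $G'^m$ are within $C\eta+o(1)$ in total variation. Replacing $G$ by $G'$ changes the guaranteed power by at most this amount. Define

$$
\tilde F=(1+\delta\rho w')F,\qquad \tilde G=\{1+\delta(\rho w'+r')\}F,\qquad H=\{1+\delta(\rho w'+\tfrac mNr')\}F .
$$

Then $W(F,\tilde F)=\rho\delta\|w'\|_*$ and $W(G',\tilde G)=(1-\rho)\delta\|w'\|_*$. If $\lambda_0>0$, then $\delta=O(\epsilon)$ and $N\epsilon\to\infty$, so Lemma B.1 applies for small $\eta$. If $\lambda_0=0$, its conclusion holds with nothing hidden.

Finally, uniformly in $x$,
$$\frac{d\tilde F}{dH}=1-\delta\tfrac mNr'+O(\delta^2),\qquad\frac{d\tilde G}{dH}=1+\delta\tfrac nNr'+O(\delta^2).$$
Under $H^N$, the log-likelihood ratio therefore converges to $\mathrm N(-\varsigma^2/2,\varsigma^2)$, where $\varsigma=\lim\delta\|r'\|_2/s\le\theta z+C\eta$. By Le Cam's third lemma, the Neyman–Pearson power converges to $\Phi(\varsigma-z_\alpha)$. Let $\eta\to0$. ∎

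### C Ruling out distant alignments

We write $\tilde O(\cdot)$ for a bound that holds up to a constant times a power of $\log N$. We use four properties of the basis.

1. The value $\phi_c(x)$ is the mean of $c_\xi$, where the $\xi_i$ are independent $\mathrm{Bin}(J,t(x_i))$ variables. Hence $[\phi_c]\le[c]$ and $\|\phi_c\|_\infty\le\|c\|_\infty$. The array $c_j=j_i/J$ gives $\phi_c=t(x_i)$.
2. For $\phi\in\mathcal G$, put $c^\phi_j=\phi(t^{-1}(j/J))$. Then $[c^\phi]\le[\phi]$, and $\phi_{c^\phi}\to\phi$ uniformly by Bernstein's theorem.
3. Each factor of $B_j$ is unimodal with values in $[0,1]$. So $x\mapsto B_j(u+e^{\delta}x)$ is an average of indicators of rectangles.
4. Let $\mathcal F$ consist of the functions $B_j$, $B_jB_{j'}$, $\partial_iB_j$ and $x\cdot\nabla B_j$. They are bounded by $CJ$. For $|u|,|\delta|\le1$ and $g\in\mathcal F$, the first derivatives of $g(u+e^\delta x)$ in $(u,\delta)$ are bounded by $CJ^2$, uniformly in $x$. So are the second derivatives when $g=B_j$.

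Property 4 holds because the derivatives of $t$ decay exponentially, and the $r$th derivative of a Bernstein basis polynomial is at most $(2J)^r$.

Put $W_J(G)=\sup_{[c]\le1}\int\phi_c\,d(G-F)$. By property 2 and Lemma A.1, weak convergence on the compact cube satisfies

$$
G_N\Rightarrow G\quad\Longrightarrow\quad\liminf W_J(G_N)\ge W(F,G). \tag{5}
$$

**Lemma C.1.** *Let $G_N=F_{u_N,\delta'_N}$.*

*(a) If $F$ has a density and $\delta_N'\ge\delta$, then $\liminf W_J(G_N)\ge\Delta_F(\delta)$.*

*(b) If $F$ is regular, $\delta_N'>0$ and $W_J(G_N)\to0$, then $(u_N,\delta_N')\to0$ and*
$$W_J(G_N)\ge(1-o(1))\,\|\delta'_N\ell_0+u_N\cdot\ell\|_* .$$

*Proof.* (a) Pass to a subsequence on which $G_N\Rightarrow G$, and on which $u_N$ and $\delta'_N$ have limits $u$ and $\delta'$, possibly infinite. If $\delta'=\infty$, every coordinate is infinite under $G$, so $W(F,G)=D$.

Otherwise, let $u'$ be $u$ with its infinite coordinates replaced by zero. A block containing such a coordinate differs in every coupling of $F$ and $G$. Hence $W(F,G)\ge W(F,F_{u',\delta'})$. In both cases, apply (5).

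(b) By (5), $G_N\Rightarrow F$. The convergence of types theorem, applied to each coordinate, gives $(u_N,\delta'_N)\to0$. Along a subsequence, $(u_N,\delta_N')/|(u_N,\delta_N')|$ converges to some $(u,\delta')$. For any $\phi$ with $[\phi]\le1$, property 2 and the $L^1$ form of (1) give
$$\frac{\int\phi_{c^\phi}\,d(G_N-F)}{|(u_N,\delta'_N)|}\to\langle\phi,\delta'\ell_0+u\cdot\ell\rangle .$$
Take the supremum over $\phi$ and use Lemma A.2(b). ∎

Let $E_N$ be the event that the empirical distributions of both $X$ and $Z$ are

- within $Js$ of $F$ on every rectangle, and
- within $MJ^2s$ of $F$ on every function in $\mathcal F$.

The discrepancy over rectangles is $O_P(s)$ (Kiefer, 1961), and $\mathcal F$ has $O(M^2)$ members. Chebyshev's inequality and a union bound give $P(E_N)\to1$. This event does not depend on the mechanism.

After an alignment, the true second sample is $u+e^{\delta'}Z$ for some $u\in\mathbb R^d$ and $\delta'\ge\delta$. Call $(u,\delta')$ *surviving* if some imputation has $p_2>\alpha/J$ under this alignment. To show that $\psi^*$ rejects, it suffices to consider surviving alignments.

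**Lemma C.2.** *On $E_N$, for every pattern within the budget, each surviving alignment satisfies $W_J(F_{u,\delta'})\le\epsilon+\tilde O(s)$.*

*Proof.* Adding a constant to $c$ does not change $T_c$. So when $[c]\le1$ we may assume $\|c\|_\infty\le D$.

Under random relabelling, the difference between the two sample means of $B_j$ has mean zero and variance at most $s^2$. The permutation mean of $S$ is thus at most $DMs$. By Markov's inequality, $p_2>\alpha/J$ forces $S<DMJs/\alpha$.

An imputation differs from the true data only in hidden blocks. Writing $T_c^{\rm true}$ for the statistic of the true aligned data, we have

$$
|T_c-T_c^{\rm true}|\le\epsilon[c]. \tag{6}
$$

By property 3, on $E_N$ the value $T_c^{\rm true}$ is within $2DMJs$ of $\int\phi_c\,d(F_{u,\delta'}-F)$. Hence $S\ge W_J(F_{u,\delta'})-\epsilon-2DMJs$, and the claim follows. ∎

*Proof of Theorem 3.5(a).* By Lemmas C.1(a) and C.2, no alignment survives on $E_N$ for large $N$. ∎

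### D Proof of Theorem 3.3(a)

Pass to a subsequence on which $\lambda\to\lambda_0$, and on which either $\epsilon>s^{1/2}$ for all $N$ or $\epsilon\le s^{1/2}$ for all $N$. Write $\Gamma=\Gamma(\lambda_0)$, and work on $E_N$. All estimates below are uniform over patterns within the budget, imputations and surviving alignments.

Applying Lemmas C.1(b) and C.2 to an arbitrary sequence of surviving alignments gives

$$
(1-o(1))\,\|\delta'\ell_0+u\cdot\ell\|_*\le\epsilon+\tilde O(s). \tag{7}
$$

If $\epsilon>s^{1/2}$, then $\lambda_0=1$ and the right side is $(1+o(1))\epsilon$. By Lemma A.2, the left side is at least $(1-o(1))\delta'\Gamma(1)\ge(\theta-o(1))\epsilon$. So no alignment survives, and the power tends to one.

From now on let $\epsilon\le s^{1/2}$, so that $\omega=O(N^{-1/4})$. By (7) and Lemma A.2(b), and because $\delta'\ge\theta\delta^*$, a surviving alignment satisfies

$$
|u|+\delta'=\tilde O(\omega),\qquad\delta'\ge(\theta-o(1))\,\omega/\Gamma,\qquad|u|\le\Lambda\delta' . \tag{8}
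$$

**Step 1: the population score is nearly optimal.** Fix $\eta>0$. Choose $\phi\in\mathcal G$ with
$$\langle\phi,\ell\rangle=0,\qquad(1-\lambda_0)\sigma_F(\phi)+\lambda_0[\phi]\le\Gamma,\qquad\langle\phi,\ell_0\rangle\ge\Gamma^2-\eta .$$
Put
$$c_j=c^\phi_j-\sum_i\gamma_i\,j_i/J,\qquad\gamma_i=\frac{E\,\partial_i\phi_{c^\phi}(X)}{E\,t'(X^{(i)})},$$
where $X^{(i)}$ is the $i$th coordinate of $X\sim F$. By (2) and property 2, $\gamma_i\to0$.

It follows that $E\nabla\phi_c=0$, that $\phi_c\to\phi$ uniformly, and that $[c]\le[\phi]+o(1)$. Also $\|c\|_\infty=O(1)$, so $c$ is feasible and $|c|^2/\Lambda\to0$. Since $\eta$ is arbitrary, $\Psi_F(c_F)\ge\Gamma^2/2-o(1)$.

For the deterministic array $c_F$, write
$$A=\langle\phi_{c_F},\ell_0\rangle,\quad P=|\langle\phi_{c_F},\ell\rangle|,\quad\sigma=\sigma_F(\phi_{c_F}),\quad\nu=(1-\lambda)\sigma+\lambda[c_F].$$
The bound just proved gives

$$
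A-\Lambda P\ge\tfrac12(\Gamma^2+\nu^2)-o(1)\ge(1-o(1))\,\Gamma\nu . \tag{9}
$$

Since $A\le\sigma\|\ell_0\|_2$, the first inequality shows that $\sigma$ is bounded away from zero. So is $\nu$, because $\nu\ge\sigma/D$.

**Step 2: imputation and alignment barely change the score.** Let $H$ be the pooled empirical distribution of an imputed and aligned data set. At most $N\epsilon$ of its points differ from the true aligned points. By property 4, (8) and the definition of $E_N$,
$$\int g\,d(H-F)=\tilde O(\omega)\qquad\text{for all }g\in\mathcal F.$$
For feasible $c$, it follows that $|\sigma_H(\phi_c)-\sigma_F(\phi_c)|=\tilde O(\omega^{1/2})$. Therefore
$$\sup_c|\Psi_H(c)-\Psi_F(c)|=\tilde O(\Lambda\omega+\omega^{1/2})=\tilde O(N^{-1/8}).$$
Strong concavity gives $\Psi_F(c_F)-\Psi_F(c_H)\ge|c_H-c_F|^2/\Lambda$. Hence

$$
|c_H-c_F|^2\le2\Lambda\sup_c|\Psi_H(c)-\Psi_F(c)|=\tilde O(N^{-3/40}). \tag{10}
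$$

**Step 3: a lower bound for the statistic.** Let $T_c^0$ be the statistic computed from $(X,Z)$. Use (6), then expand $\phi_c(u+e^{\delta'}Z_j)$ to first order by property 4. Together with (2) and (8), this gives, for every feasible $c$,
$$T_c\ge T^0_c+\delta'\langle\phi_c,\ell_0\rangle+u\cdot\langle\phi_c,\ell\rangle-\epsilon[c]-\tilde O(\omega^2).$$
On $E_N$, the first four terms on the right are Lipschitz in $c$ with constant $\tilde O(\omega)$. By (10), replacing $c_H$ by $c_F$ in them costs $o(\omega)$.

Now use (8), (9) and the identity $\omega\nu=zs\sigma+\epsilon[c_F]$. As $\nu$ is bounded away from zero and $\theta>1$,

$$
\begin{aligned}
T_{c_H}&\ge T^0_{c_F}+\delta'(A-\Lambda P)-\epsilon[c_F]-o(\omega)\\
&\ge T^0_{c_F}+(\theta-o(1))(zs\sigma+\epsilon[c_F])-\epsilon[c_F]\\
&\ge T^0_{c_F}+(\theta-o(1))\,zs\sigma .
\end{aligned} \tag{11}
$$

**Step 4: the critical value.** We use the finite-population central limit theorem (Hájek, 1960) in the following form. Suppose $N$ numbers have standard deviation $\hat\sigma$, and their largest deviation from the mean is $o(\hat\sigma\sqrt{\min(n,m)})$. Then the permuted difference of means, divided by $s\hat\sigma$, is asymptotically standard normal.

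The pooled values of $\phi_{c_H}$ are bounded by $J$. By Step 2, their standard deviation is $(1+o(1))\sigma$. The theorem applies to every sequence of imputations and surviving alignments. Thus, for fixed $\eta>0$ and large $N$,
$$T_{c_H}\ge(z_\alpha+\eta)s\sigma\quad\Longrightarrow\quad p_1\le\alpha(1-1/J).$$

By (11), for large $N$ the test rejects on the event
$$E_N\cap\{T^0_{c_F}/(s\sigma)\ge z_\alpha-\theta z+2\eta\},$$
whichever mechanism within the budget is used. The Lindeberg theorem gives $T^0_{c_F}/(s\sigma)\Rightarrow\mathrm N(0,1)$. So the limiting guaranteed power is at least $\Phi(\theta z-z_\alpha-2\eta)$. Let $\eta\to0$. ∎

### E Proof of Theorem 4.1

(a) Let a superscript $c$ denote complete samples. Then $Q_X\le Q_X^c$ and $Q_Y+k_Y/m\ge Q^c_Y$. Since $\tau$ is 1-Lipschitz, $Q_Y^c\ge Q_Z^c$.

For a given $l$, take an interval attaining $Q^c_X(l)$. This shows that $Q_X^c(l)-Q^c_Z(l)$, and hence $V$, is at most Kuiper's statistic for $(X,Z)$. Write both samples as quantile transforms of uniform samples. Preimages of intervals are intervals, so this statistic is at most its uniform counterpart.

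(b) We first show that, for $b=e^\delta>1$,

$$
\inf_uW(F,F_{u,\delta})=\sup_l\{Q_F(l)-Q_F(l/b)\}. \tag{12}
$$

The right side is nondecreasing in $\delta$, so (12) also identifies $\Delta_F(\delta)$. The inequality $\ge$ holds because total variation bounds the difference of concentration functions.

Both sides of (12) are continuous in $F$ for total variation. Convolving with a narrow Gaussian and then multiplying by $e^{-\eta x^2}$, we may assume that $f=e^{-U}$ with $U$ smooth and strongly convex. We may also place the minimum of $U$ at $0$.

Fix $u$, write $y=(x-u)/b$, and let $x_0$ be the point where $y=x$. The density $g_u$ of $F_{u,\delta}$ satisfies $f(x)>g_u(x)$ exactly when
$$q(x)=U(x)-U(y)-\log b<0 .$$
There are three regions.

- If $x$ lies between $0$ and $x_0$, then it lies between $0$ and $y$. So $U(x)\le U(y)$ and $q(x)<0$.
- If $x>\max(0,x_0)$, then $q'(x)=U'(x)-U'(y)/b>0$.
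- If $x<\min(0,x_0)$, then $q'(x)<0$.

Strong convexity gives $q(x)\to\infty$ as $|x|\to\infty$. Thus $\{f>g_u\}$ is a bounded interval $(x_1,x_2)$, and $f=g_u$ only at its endpoints.

The function $u\mapsto\int(f-g_u)_+$ is less than one and tends to one at infinity, so it has a minimizer. Its derivative is $g_u(x_2)-g_u(x_1)$. At the minimizer, therefore,
$$f(x_1)=g_u(x_1)=g_u(x_2)=f(x_2).$$
So $(x_1,x_2)$ is a level set of both unimodal densities, and has the greatest mass among intervals of its length for each of them. With $l=x_2-x_1$, the total variation distance equals $Q_F(l)-Q_F(l/b)$. This proves (12).

Finally, let $R_X$ and $R_Y$ be the largest errors of the two complete empirical measures on an interval. For every pattern within the budget,
$$V\ge\Delta_F(\delta)-\epsilon-R_X-R_Y .$$
The inequality $P(\sup_x|\hat F_n(x)-F(x)|>r)\le2e^{-2nr^2}$ (Massart, 1990) gives
$$R_X+R_Y\le\sqrt{2\log(4/\beta)}\,(n^{-1/2}+m^{-1/2})$$
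with probability at least $1-\beta$. The same inequality bounds $v_\alpha$ by this expression with $\alpha$ in place of $\beta$. The power statement follows. ∎
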